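\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Optimal two-sided testing characterizes the exponential limit experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which limit experiments allow an asymptotically uniformly most powerful two-sided test with no restriction such as unbiasedness. Shimizu and Otsu (2024) found such a test in models whose limit is a shifted exponential. We prove the converse among all translation-invariant limits, with no assumption on the form or smoothness of the densities. For iid data, a two-sided optimal test at a single level forces the shifted exponential limit, and one-sided optimal tests of a point null exist in exactly four families of limits. For arbitrarily dependent data with distinguishable distant alternatives, we classify the limits that admit a two-sided optimal test at a given level. The parameter must be scalar, the limit must have parameter-dependent support, and only the shifted exponential works at every level.
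\end{abstract}

\maketitle

\section{Introduction}

This paper asks how special the models with parameter-dependent support are from the viewpoint of optimal testing. \citet{SO} showed that, when a scalar parameter moves the boundary of the support, there is a two-sided test that is asymptotically uniformly most powerful (AUMP) among \emph{all} tests of the same level. A moving boundary is only one of many departures from regularity. Others include jumps, cusps and poles of the density \citep{IH}, thresholds, structural breaks, and random information in time series. We study whether any other model, known or not, shares this property.

In smooth models a two-sided optimality theory needs a side condition, such as unbiasedness \citep{CHS} or symmetry of the power function \citep{Pa}. The usual explanation is that power functions are differentiable at the null value while the power envelope has a kink. That explanation says nothing about nonregular models, where power functions need not be differentiable and the uniform distribution is a textbook exception \citep[Problem 3.2]{LR}. Since nonregular models generate an infinite-dimensional collection of limit experiments, the question cannot be settled by going through a list.

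We answer it for translation-invariant limit experiments, a restriction that holds automatically at almost every parameter value. Section \ref{sec:fr} gives the framework. Section \ref{sec:iid} treats an arbitrary iid model with a scalar parameter. There, a two-sided AUMP test exists at one level if and only if the limit is the shifted exponential or its mirror image. For one-sided alternatives exactly four families of limits are possible: the Gaussian shift, the boundary experiment, and two families that arise from covariates with infinite mean. Section \ref{sec:gen} drops independence, allows any dimension, and classifies all limits that admit a two-sided AUMP test at a given level. Section \ref{sec:ex} shows by examples that the unfamiliar cases occur.

The closest work is \citet{SO}, which proves the existence half of Theorem \ref{thm:two} for boundary models, using the limit theory of \citet{HP}; see also \citet{CH}. The model for a converse is \citet{Pf}, who showed that an iid family of mutually absolutely continuous distributions is exponential if it has uniformly most powerful (UMP) one-sided tests at one level for every sample size. \citet{St} established scale invariance of iid limit experiments, \citet{Ja} studied scale-invariant exponential families in one-sided testing, and \citet{Fe} determined the exponential families that are location families. The contiguous case of Theorem \ref{thm:one} is close to these results, and we do not claim it as new. Mutual absolute continuity, however, excludes every experiment in which a two-sided optimal test exists. For particular singular models, such as Poisson processes with a cusp or a jump, the absence of AUMP tests has been noted by \citet{DKY}. We are not aware of an earlier classification that allows singular parts, or of any converse for the two-sided problem in this generality.

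\section{General framework and application}\label{sec:fr}

Let the data have distribution $P_{n,\theta}$, where $\theta$ ranges over an open subset of $\R^d$. Fix $\theta_0$ and a positive rate $r_n\to0$. We write $P_{n,h}$ and $E_{n,h}$ for the distribution and expectation at $\theta_0+r_nh$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Two experiments are \emph{equivalent}, written $\cong$, if their finite vectors of likelihood ratios have the same laws at every base point. Convergence of experiments means weak convergence of these vectors \citep[Chapter 9]{vdV}. The \emph{mirror image} of $\{P_h\}$ is $\{P_{-h}\}$.

\begin{asm}\label{a:basic}$\quad$
\begin{description}
\item[(i)] $\{P_{n,h}\}$ converges to an experiment $\cE=\{P_h:h\in\R^d\}$.
\item[(ii)] $\|P_{n,h_n}-P_{n,h}\|\to0$ whenever $h_n\to h$.
\item[(iii)] $\{P_{u+h}\}_h\cong\{P_h\}_h$ for every $u\in\R^d$.
\end{description}
\end{asm}

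Part (iii) says that the limit does not change when the local parameter is recentered. It can fail at exceptional points such as a unit root, but by an observation of \citet{LC} it costs almost nothing.

\begin{lem}\label{l:inv}
Suppose that $\theta\mapsto P_{n,\theta}$ is continuous in total variation for each $n$, and that (i) and (ii) hold with the same rate at every $\theta_0$ in an open set. Then (iii) holds at Lebesgue almost every point of that set.
\end{lem}

We use the optimality notion of \citet{CHS} and \citet{SO}, with local parameter space $\R^d$. The set of alternatives $\mathcal H_1$ is either $\R^d\setminus\{0\}$ (two-sided) or, when $d=1$, the half-line $(0,\infty)$ (one-sided). Levels are always in $(0,1)$.

\begin{defn}
A sequence of tests $\phi_n$ has asymptotic level $\alpha$ for $H_0:h=0$ if $\limsup_nE_{n,0}\phi_n\le\alpha$. It is \emph{AUMP} against $\mathcal H_1$ if, in addition, $\liminf_nE_{n,h}\phi_n\ge\limsup_nE_{n,h}\psi_n$ for every $h\in\mathcal H_1$ and every sequence $\psi_n$ of asymptotic level $\alpha$.
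\end{defn}

A nuisance parameter held at a fixed value, as in Definition 3 of \citet{SO}, can be absorbed into $P_{n,\theta}$. The next lemma is the standard reduction to the limit.

\begin{lem}\label{l:tr}
Under Assumption \ref{a:basic}, $h\mapsto P_h$ is continuous in total variation. An AUMP test at level $\alpha$ exists if and only if $\cE$ has a UMP test at level $\alpha$ for the same hypotheses.
\end{lem}

By continuity, $\cE$ is dominated by $\mu=\sum_{i\ge1}2^{-i}P_{u_i}$ for any dense sequence $(u_i)$. We fix finite densities $p_h(\omega)$ that are jointly measurable in $(h,\omega)$, and consider $Z(h)=p_h/p_0$ under $P_0$.

The leading application is the model $f(y|x,\theta)\I\{y\ge g(x,\theta)\}$ with $\nabla_\theta g>0$, which includes procurement auctions. Under the conditions of \citet{SO}, Assumption \ref{a:basic} holds with $r_n=1/n$, and $\cE$ is the \emph{shifted exponential} experiment
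\begin{equation}\label{e:exp}
W=h+\lambda\varepsilon,\qquad\varepsilon\sim\mathrm{Exp}(1),
\end{equation}
for a constant $\lambda>0$. Their two-sided test is the sample version of the test that rejects when $W\notin[0,\lambda\log(1/\alpha)]$.

\section{Benchmark case}\label{sec:iid}

This section considers random samples from an otherwise unrestricted model.

\begin{asm}\label{a:iid}
$d=1$, $P_{n,\theta}$ is the $n$-fold product of a distribution that does not depend on $n$, and $P_h\ne P_0$ for some $h$.
\end{asm}

Independence enters only through the following scaling property, due to \citet{St}.

\begin{lem}\label{l:st}
Under Assumptions \ref{a:basic} and \ref{a:iid}, there is an index $\rho>0$ such that $\{P_h^{\otimes j}\}_h\cong\{P_{j^{1/\rho}h}\}_h$ for every integer $j\ge1$. Moreover, $\|P_h-P_0\|\to1$ as $|h|\to\infty$.
\end{lem}

A one-sided problem involves only the \emph{forward process} $\{Z(h)\}_{h>0}$. This process identifies the whole experiment, even when the measures have singular parts.

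\begin{lem}\label{l:fw}
A translation-invariant experiment on $\R$ is determined up to equivalence by the finite-dimensional laws of its forward process.
\end{lem}

\subsection{One-sided tests}

Let $\varepsilon_1,\varepsilon_2$ be independent standard exponential variables. Consider four families of translation-invariant experiments, each listed with its forward process.
\begin{description}
\item[(E1) Gaussian shift] Observe $T\sim N(\sigma^2h,\sigma^2)$, where $\sigma>0$. Then $Z(h)=e^{hT-\sigma^2h^2/2}$.
\item[(E2) Boundary] Observe $(L,U)=(h-\varepsilon_1/b,\,h+\varepsilon_2/a)$, where $a,b\ge0$, $a+b>0$ and $1/0=\infty$. Then $Z(h)=e^{(a-b)h}\I\{U>h\}$.
\item[(E3) Random width] Observe $(L,U)$ with
\[
P_h\{L<h-s,\ U>h+t\}=\Psi(s+t),\quad s,t\ge0,\qquad\Psi(x)=e^{-ax^\rho},
\]
where $a>0$ and $0<\rho<1$. The density is $\Psi''(U-L)\I\{L<h<U\}$, so $Z(h)=\I\{U>h\}$.
\item[(E4) Random rate] Observe $(\Lambda,L)$ with $L=h-\varepsilon_1/\Lambda$, where $\Lambda$ is independent of $\varepsilon_1$ and positive stable: $Ee^{-t\Lambda}=e^{-bt^\rho}$ with $b>0$ and $0<\rho<1$. Then $Z(h)=e^{-h\Lambda}$.
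\end{description}
The shifted exponential (\ref{e:exp}) is (E2) with $a=1/\lambda$ and $b=0$.

\begin{thm}\label{thm:one}
Suppose that Assumptions \ref{a:basic} and \ref{a:iid} hold, and fix a level $\alpha$. An AUMP test of $H_0:h=0$ against $H_1:h>0$ exists at level $\alpha$ if and only if $\cE$ is equivalent to one of (E1)--(E4). In that case such a test exists at every level, and it can be chosen to keep its asymptotic level at every $h\le0$.
\end{thm}

Only (E1) has mutually absolutely continuous measures. Thus, when the local alternatives are mutually contiguous, a Gaussian shift limit is necessary as well as sufficient. No model with index $1<\rho<2$, the range of cusp singularities, has a one-sided AUMP test. The necessity part concerns the point null. We do not claim it for the composite null $h\le0$, for which the class of competing tests is smaller.

\subsection{Two-sided test}

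Applying Theorem \ref{thm:one} in both directions leads to the converse of the result of \citet{SO}.

\begin{thm}\label{thm:two}
Suppose that Assumptions \ref{a:basic} and \ref{a:iid} hold, and fix a level $\alpha$. An AUMP test of $H_0:h=0$ against $H_1:h\ne0$ exists at level $\alpha$ if and only if $\cE$ or its mirror image is equivalent to the shifted exponential experiment (\ref{e:exp}).
\end{thm}

By the duality of tests and confidence sets, no other iid limit allows an asymptotically uniformly most accurate confidence set, even at a single coverage level.

\section{General case}\label{sec:gen}

We now allow any dimension $d$ and any form of dependence. In place of Assumption \ref{a:iid} we require only that distant local alternatives can be told apart from the null.

\begin{asm}\label{a:sep}
$\|P_h-P_0\|\to1$ as $|h|\to\infty$.
\end{asm}

This holds, for example, if some estimator converges at rate $r_n$ uniformly in the local parameter. For $d=1$ and constants $m,c>0$, consider two shapes for a likelihood function:
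\begin{align}
&h\mapsto e^{mh}\bigl(\I\{h\le W-c\}+J\,\I\{W-c<h<W\}\bigr),&&W\in\R,\ 1\le J<\infty,\tag{a}\\
&h\mapsto e^{mh}\,\I\{h\in B\},&&\operatorname{diam}B\le c.\tag{b}
\end{align}
A sample point $\omega$ \emph{has} one of these shapes if $h\mapsto p_h(\omega)$ is a positive multiple of it for Lebesgue almost every $h$. The numbers $W,J$ and the Borel set $B$ may depend on $\omega$. Put
\[
F_u=\{\omega:\omega\text{ has shape (a) and }W>u+c\}.
\]

\begin{thm}\label{thm:gen}
Suppose that Assumptions \ref{a:basic} and \ref{a:sep} hold, and fix a level $\alpha$. An AUMP test of $H_0:h=0$ against $H_1:h\ne0$ exists at level $\alpha$ if and only if $d=1$ and, possibly after passing to the mirror image, there are constants $m,c>0$ such that $\mu$-almost every $\omega$ has shape (a) or (b), and $P_0(F_0)=\alpha$. In that case the test that rejects on $F_0\cup\{p_0=0\}$ is UMP in $\cE$.
\end{thm}

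The shifted exponential has shape (a) with $J=1$. The theorem allows only two modifications of it. The likelihood may have one extra jump, placed exactly at the critical distance $c$ from the boundary. Also, with some probability, the data may confine $h$ to a set of diameter at most $c$. Both modifications are tied to the level through $c$.

\begin{cor}\label{cor}
Suppose that Assumptions \ref{a:basic} and \ref{a:sep} hold.
\begin{description}
\item[(i)] If $d\ge2$, or if $P_{n,0}$ is contiguous with respect to $P_{n,h}$ for every $h$, then there is no two-sided AUMP test at any level.
\item[(ii)] Two-sided AUMP tests exist at every level if and only if $d=1$ and $\cE$ or its mirror image is equivalent to (\ref{e:exp}).
\end{description}
\end{cor}

The idea behind Theorem \ref{thm:gen} is to regard the Neyman--Pearson critical value against $h$ as a function $k(h)$. Seen from an accepted parameter value, the relative likelihood lies below $k$ everywhere. Seen from a rejected value, it lies above $k$. Comparing nearby values forces $k(h+h')=k(h)k(h')$ near the origin, which produces the exponential. The accepted values form a bounded set, outside which the likelihood is exponential or zero on each connected component. An exponential cannot decay in all directions, so there must be two unbounded components, and this happens only on the line.

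\section{Examples}\label{sec:ex}

\subsection*{Covariates with infinite mean}
Let $Y_i=\theta X_i+e_i$ be iid, with $X_i$ observed and independent of $e_i$. Suppose that $\Pr\{X_i>x\}=x^{-\rho}$ for $x\ge1$, where $0<\rho<1$, and take $r_n=n^{-1/\rho}$.

If $e_i$ is uniform on $(0,1)$, the local likelihood is the indicator of an interval $(L_n,U_n)$. Since $E\min\{xX_i,1\}\sim x^\rho/(1-\rho)$ as $x\downarrow0$,
\[
P_{n,h}\{L_n<h-s,\ U_n>h+t\}=\bigl(1-E\min\{r_n(s+t)X_i,1\}\bigr)^n\to e^{-(s+t)^\rho/(1-\rho)}.
\]
Hence Assumption \ref{a:basic} holds with limit (E3).

If $e_i$ is standard exponential, then $\Lambda_n=r_n\sum_iX_i$ and $U_n=r_n^{-1}(\min_iY_i/X_i-\theta_0)$ are sufficient. Given the covariates, $U_n-h$ is exponential with rate $\Lambda_n$. Also $Ee^{-t\Lambda_n}\to\exp\{-\Gamma(1-\rho)t^\rho\}$. Hence Assumption \ref{a:basic} holds, and the limit is the mirror image of (E4). This model has the form studied by \citet{SO}, including a positive boundary derivative, but its covariate is not finitely supported. By Theorem \ref{thm:two} it has no two-sided AUMP test. Against $h<0$ there is an AUMP test. It rejects when some $Y_i<\theta_0X_i$ or when the ancillary statistic $\Lambda_n$ is below its $\alpha$-quantile.

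\subsection*{Optimality at some levels only}
Every continuous translation-invariant experiment occurs in Assumption \ref{a:basic}: take $P_{n,\theta}=P_{\theta/r_n}$. Let $W=h+e$, where $e$ has density proportional to $e^{-x}(2\,\I\{0<x<c\}+\I\{x\ge c\})$ and $c=\log(21/2)$. This is shape (a) with $J=2$ and $P_0(F_0)=0.05$. So a two-sided UMP test exists at the 5\% level and at no other.

For shape (b), observe a fair coin together with $h+e$. Let $e$ be standard exponential after heads, and standard exponential conditioned on $e<1$ after tails. A two-sided UMP test exists exactly when $\alpha\le\exp(-1)/2$.

\subsection*{The role of Assumption \ref{a:sep}}
Let $Y$ have density $f(y-h)$ on the torus $\R^d/\mathbb Z^d$, where $f$ takes two positive values and the smaller has probability $\alpha$. For every $h$, $Z(h)\ge1$ where $f(Y)$ takes the smaller value and $Z(h)\le1$ elsewhere. Rejecting on the first event is therefore UMP, in any dimension. Thus Assumption \ref{a:sep} cannot simply be dropped.

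\appendix
\section{Mathematical appendix}

\textbf{Notation:} $|A|$ is the Lebesgue measure of a set $A\subset\R^d$. For a finite set $I$ of parameters, let $V_I=(p_h/\sum_{u\in I}p_u)_{h\in I}$. Its law under $\sum_{h\in I}P_h$ is the standard measure. Equivalence and convergence of experiments amount to equality and weak convergence of all standard measures, or of all Hellinger transforms $\int\prod_{h\in I}p_h^{s_h}d\mu$ with $s_h>0$ and $\sum_hs_h=1$ \citep{Sb}.

\subsection{Proof of Lemma \ref{l:inv}}

Fix rational $h_1,\dots,h_l,u$ and rational weights. Let $H_n(\theta)$ be the Hellinger transform of $(P_{n,\theta+r_nh_i})_{i\le l}$. It is measurable and bounded by one. By (i), $H_n(\theta)\to H(\theta)$ and $H_n(\theta+r_nu)\to H^u(\theta)$, the transforms of the limit at $\theta$ for the points $(h_i)$ and $(u+h_i)$. Dominated convergence and continuity of translation in $L^1_{\rm loc}$ give $H_n(\cdot+r_nu)\to H$ in $L^1_{\rm loc}$. Hence $H^u=H$ almost everywhere. There are countably many rational choices. The equality extends to real ones because each limit experiment is continuous, as shown next using only (i) and (ii).

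\subsection{Proof of Lemma \ref{l:tr}}

If $h_j\to h$ and $\|P_{h_j}-P_h\|>\epsilon$ for all $j$, then (i) gives $n_j\uparrow\infty$ with $\|P_{n_j,h_j}-P_{n_j,h}\|>\epsilon$, contrary to (ii). This proves continuity. The second assertion follows from two facts.

First, for any tests $\phi_n$, every subsequence has a further subsequence along which $E_{n,h}\phi_n$ converges for all $h$. This follows by a diagonal argument on the rational points and (ii). A pointwise limit of power functions is a power function in the dominated limit experiment \citep[Theorem 15.1]{vdV}.

Second, every test $\psi$ in $\cE$ is matched by tests $\psi_n$ with $E_{n,h}\psi_n\to E_h\psi$ for all $h$. Indeed, $V_I$ is sufficient for $\{P_h\}_{h\in I}$. So some continuous $[0,1]$-valued function of $V_I$ has power within $\epsilon$ of that of $\psi$ on $I$. Apply this function to the sample version of $V_I$, which converges in law under each $P_{n,h}$, $h\in I$. Then let $I$ increase to the rational points and $\epsilon$ decrease to zero slowly with $n$, and use (ii).

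\subsection{Proof of Lemma \ref{l:st}}

Fix $j\ge2$ and put $s_n=r_{jn}/r_n$, so that $P_{jn,h}=P_{n,s_nh}^{\otimes j}$. We have
\[
\|P_{jn,h}-P_{jn,0}\|\le j\|P_{n,s_nh}-P_{n,0}\|,\qquad
\|P_{n,h}-P_{n,0}\|\le\|P_{jn,h/s_n}-P_{jn,0}\|.
\]
If $s_n$ tended to $0$ or $\infty$ along a subsequence, (ii) would give $P_h=P_0$ for all $h$. So $s_n$ has a limit point $1/t_j\in(0,\infty)$, and (i) and (ii) give $\{P_h^{\otimes j}\}\cong\{P_{t_jh}\}$.

The function $H(h)=-\log\int\sqrt{p_0p_h}\,d\mu\in[0,\infty]$ is continuous, even, zero at $0$ and not identically zero. Choose $h_0>0$ such that $H(h_0)>0$ and $H$ is bounded on $[0,h_0]$. The pairs $(x,t)\in(0,\infty)^2$ with $H(t\,\cdot)=xH(\cdot)$ form a multiplicative group that contains every $(j,t_j)$. In this group $x>1$ implies $t>1$, since otherwise $x^iH(h_0)=H(t^ih_0)$ would be bounded in $i$. If $\log t_j/\log j$ took two different values, a product of integer powers of the two pairs would violate this implication. Thus $t_j=j^{1/\rho}$ for some $\rho>0$. By continuity $H(h)=H(1)|h|^\rho$, and $\|P_h-P_0\|\ge1-e^{-H(h)}\to1$.

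\subsection{Proof of Lemma \ref{l:fw}}

Let $h_1<\dots<h_l$, and let $\Phi$ be continuous and positively homogeneous on $[0,\infty)^l$. With $\mathbf Z=(Z(h_i-h_1))_{i\ge2}$, translation invariance gives
\[
\int\Phi(p_{h_1},\dots,p_{h_l})\,d\mu=\int\Phi(0,p_{h_2},\dots,p_{h_l})\,d\mu+E_0[\Phi(1,\mathbf Z)-\Phi(0,\mathbf Z)].
\]
By induction on $l$, the forward process determines all these integrals, and hence all standard measures.

\subsection{Proof of Theorem \ref{thm:one}}

By Lemma \ref{l:tr} we may work in $\cE$. Steps 1--5 prove necessity, for which it suffices by Lemma \ref{l:fw} to identify the forward process.

\subsubsection*{Step 1: Record the Neyman--Pearson inequalities}

This step applies to both testing problems and does not use Assumption \ref{a:iid}. Define
\[
k(h)=\min\{k\ge0:P_0\{Z(h)>k\}\le\alpha\}.
\]
Since $Z$ is continuous in probability, $k$ is lower semicontinuous, hence measurable. Also $P_0\{Z(h)\ge k(h)\}\ge\alpha$, so $k\le1/\alpha$. Let $\phi$ be UMP at level $\alpha$. The necessity part of the Neyman--Pearson lemma \citep[Theorem 3.2.1]{LR} gives, for each $h\in\mathcal H_1$ and $P_0$-almost surely,
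\begin{equation}\label{e:np}
Z(h)\ge k(h)\ \text{ on }\{\phi>0\},\qquad Z(h)\le k(h)\ \text{ on }\{\phi<1\}.
\end{equation}
Letting $h\to0$ in $E_h\phi\ge\alpha$ shows that $E_0\phi=\alpha$. So the two events in (\ref{e:np}) have probabilities at least $\alpha$ and $1-\alpha$.

\subsubsection*{Step 2: Find the probability that $Z(h)$ is positive}

Put $\xi(h)=\log Z(h)\in[-\infty,\infty)$. By Lemma \ref{l:st}, with independent copies $\xi_i$,
\begin{equation}\label{e:sc}
\{\xi(j^{1/\rho}h)\}_{h>0}\stackrel{d}{=}\{\xi_1(h)+\dots+\xi_j(h)\}_{h>0}.
\end{equation}
Let $\mathbb S=\{q^{1/\rho}:q\in\mathbb Q,\ q>0\}$, a dense multiplicative group, and let $\pi(h)=P_0\{Z(h)>0\}$. By (\ref{e:sc}), the function $-h^{-\rho}\log\pi(h)$ on $(0,\infty)$ is invariant under $\mathbb S$. It is upper semicontinuous, and therefore constant. The constant is finite because $\pi(h)\to1$ as $h\downarrow0$. Thus $\pi(h)=e^{-ah^\rho}$ for some $a\ge0$.

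\subsubsection*{Step 3: Treat the case $a>0$}

Define $c$ by $\pi(c)=\alpha$. Then $k>0$ on $(0,c)$ and $k=0$ on $(c,\infty)$. For $0<h<h''<c<h'$, (\ref{e:np}) gives almost surely
\begin{equation}\label{e:imp}
Z(h')>0\ \Rightarrow\ Z(h)\ge k(h)>0,\qquad Z(h'')=0\ \Rightarrow\ Z(h)\le k(h).
\end{equation}
In particular,
\begin{equation}\label{e:nest}
P_0\{Z(h)>0,\ Z(h')>0\}=\pi(h').
\end{equation}
Let $\mathcal L$ be the law of $\xi(h)$ given that $Z(h)$ and $Z(h')$ are positive. By (\ref{e:sc}), multiplying $(h,h')$ by $j^{1/\rho}$ raises both sides of (\ref{e:nest}) to the power $j$ and replaces $\mathcal L$ by its $j$-fold convolution. This is true for any pair of arguments, so $\mathcal L$ is infinitely divisible. By (\ref{e:imp}) its support is bounded below.

The support is also bounded above. To see this, represent $\xi$ as $\eta_1+\eta_2$, with independent copies $\eta_i$ of $\xi(2^{-1/\rho}\cdot)$. The event $\{\eta_2(h)>-\infty,\ \eta_2(h'')=-\infty\}$ has positive probability, since $\pi$ is strictly decreasing. On this event, (\ref{e:imp}) gives $\eta_1(h)\le\log k(h)-\eta_2(h)$. By independence $\eta_1(h)$ is essentially bounded above, and hence so is $\xi(h)$. An infinitely divisible law with bounded support is degenerate \citep[Section VI.3]{Fl}, so $\mathcal L$ is a point mass.

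Every pair $0<h<h'$ can be multiplied by an element of $\mathbb S$ so that $c$ lies between its members. Hence (\ref{e:nest}) and the degeneracy hold for all such pairs. The events $\{Z(h')>0\}$ are therefore nested, and they increase almost surely to $\{Z(h)>0\}$ as $h'\downarrow h$. It follows that the forward process has the law of
\[
e^{x(h)}\I\{U>h\},\qquad\Pr\{U>h\}=e^{-ah^\rho},
\]
for a nonrandom function $x$.

By translation invariance, $p_v=e^{x(v-u)}p_u$ almost everywhere on $\{p_u>0,\ p_v>0\}$ when $u<v$. The densities at $0$, $s$ and $s+h$ are all positive on a set of positive measure, so $x(s+h)=x(s)+x(h)$. Since $x(0+)=0$, we get $x(h)=mh$. Then (\ref{e:sc}) gives $\rho=1$ or $m=0$.

If $\rho=1$, then $E_0Z(h)\le1$ gives $b:=a-m\ge0$, and we have (E2). If $\rho\ne1$, then $m=0$ and
\[
\pi(h)-\pi(2h)=P_0\{p_h>0,\ p_{2h}=0\}\le P_h\{p_{2h}=0\}=1-\pi(h).
\]
Dividing by $ah^\rho$ and letting $h\downarrow0$ yields $2^\rho-1\le1$. So $\rho<1$, and we have (E3).

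\subsubsection*{Step 4: Show that one statistic drives $\xi$ when $a=0$}

Now $\xi$ is finite and $k>0$. If $\xi(1)$ is degenerate, then so is every $\xi(h)$, by (\ref{e:sc}) and continuity. The additivity argument of Step 3 then gives $\xi(h)=-bh$. Here $b>0$, because $E_0Z(h)\le1$ and $\cE$ is nontrivial. This is (E2) with $a=0$. Assume from now on that $\xi(1)$ is nondegenerate.

Fix $h>0$. The vector $V=(\xi(1),\xi(h))$ is infinitely divisible by (\ref{e:sc}). Let $M$ be its L\'evy measure, let $V_j$ be a sum of $j$ independent copies of $V$, and put $Q=[0,\infty)^2$. By (\ref{e:np}) and (\ref{e:sc}), there is $\kappa_j\in\R^2$ such that the support $\Sigma_j$ of $V_j-\kappa_j$ satisfies
\begin{equation}\label{e:quad}
\Sigma_j\subset Q\cup(-Q),\qquad\Pr\{V_j-\kappa_j\in\pm Q\}\ge\alpha_*:=\min\{\alpha,1-\alpha\}
\end{equation}
for each sign. We use two standard facts.
\begin{description}
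\item[(F1)] The largest atom of a sum of $j$ iid nondegenerate real variables tends to zero as $j\to\infty$. This follows from the Kolmogorov--Rogozin inequality \citep[Chapter 2]{Pe}.
\item[(F2)] $\Sigma_j+y\subset\Sigma_j$ if $y$ is in the support of $M$ or in the range of the Gaussian covariance of $V$. To see this, split off from $V_j$ the compound Poisson factor with jumps near $y$, or the Gaussian factor.
\end{description}

Suppose first that $\xi(1)$ has no Gaussian part and that its L\'evy measure has finite mass $\nu>0$. Take $h=2^{1/\rho}$. The L\'evy measure of $\xi(h)$ has mass $2\nu$, so the support of $M$ contains a point $(0,y)$ with $y\ne0$. If $y<0$, then by (F2) and (\ref{e:quad}) no point of $\Sigma_j$ has a positive first coordinate. If $y>0$, none has a negative first coordinate. In both cases the first coordinate of $V_j$ has an atom of mass at least $\alpha_*$ for every $j$. This contradicts (F1).

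Hence, for every $h$, $V$ has a Gaussian part or an infinite L\'evy measure. There is then a unit vector $e$ with $\Sigma_j+te\subset\Sigma_j$ for all $t\ge0$ and all $j$. In the Gaussian case this is (F2). Otherwise take nonzero $y_i\to0$ in the support of $M$ with $y_i/|y_i|\to e$, and note that $\lfloor t/|y_i|\rfloor y_i\to te$.

By (\ref{e:quad}), $e\in Q\cup(-Q)$. Suppose that $e\in-Q$; the other case is symmetric. A ray in direction $e$ from a point of $\Sigma_j\cap Q$ leaves $Q$ and stays in $Q\cup(-Q)$, so it passes through the origin. Thus $\Sigma_j\cap Q\subset\R e$, and $V_j-\kappa_j\in\R e$ with probability at least $\alpha_*$ for all $j$. By (F1), the component of $V$ orthogonal to $e$ is degenerate. Since $\xi(1)$ is nondegenerate,
\begin{equation}\label{e:lin}
\xi(h)=w(h)\xi(1)+v(h)\quad\text{almost surely},
\end{equation}
for nonrandom functions $w$ and $v$. Continuity of $\xi$ in probability makes them continuous on $[0,\infty)$, with $w(0)=v(0)=0$ and $w(1)=1$.

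\subsubsection*{Step 5: Identify the statistic}

For $s=j^{1/\rho}$, (\ref{e:sc}) and (\ref{e:lin}) give $\xi(sh)=w(h)\xi(s)+jv(h)$, and $\xi(s)$ is nondegenerate. Hence $w(s)\ne0$ and $w(sh)=w(s)w(h)$. This extends to $s\in\mathbb S$ and then to all $s>0$, so $w(h)=h^q$ for some $q>0$.

Since $Z(s)>0$, we have $P_0\ll P_s$ for $s>0$. The translate of (\ref{e:lin}) to the base point $s$ therefore holds $P_0$-almost surely:
\[
\xi(s+h)-\xi(s)=h^q\{\xi(s+1)-\xi(s)\}+v(h).
\]
At $s=1$, the coefficients of $\xi(1)$ give $(1+h)^q-1=h^q(2^q-1)$. Letting $h\to\infty$ shows that $q=1$. The constant terms give $v(s+h)-v(s)-v(h)=h\{v(s+1)-v(s)\}$. The left side is symmetric in $(s,h)$, so it equals $-\tau sh$ for a real constant $\tau$. Thus $v(h)+\tau h^2/2$ is linear, and
\[
\xi(h)=hT-\tau h^2/2
\]
for a nondegenerate variable $T$. By (\ref{e:sc}), $j^{1/\rho}T$ has the law of a sum of $j$ copies of $T$, and either $\tau=0$ or $\rho=2$.

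Under $P_s$, the forward process at $s$ has the same form, with a statistic $T_s$ distributed as $T$ is under $P_0$. On $\{p_0>0\}$ we have $T_s=T-\tau s$. So, for every Borel set $B$,
\begin{equation}\label{e:dom}
E_0[Z(s)\I\{T-\tau s\in B\}]=P_s\{T_s\in B,\ p_0>0\}\le P_0\{T\in B\}.
\end{equation}
If $\tau\ne0$, then $\rho=2$ and $T\sim N(0,\sigma^2)$ for some $\sigma>0$. The left side of (\ref{e:dom}) is then a positive multiple of the law $N((\sigma^2-\tau)s,\sigma^2)$. The inequality forces $\tau=\sigma^2$, which is (E1).

If $\tau=0$, then (\ref{e:dom}) gives $e^{sT}\le1$, so $\Lambda=-T\ge0$. Scaling gives $E_0e^{-t\Lambda}=e^{-bt^\rho}$ with $b>0$. The Laplace transform of a nondegenerate variable is strictly log-convex, so $\rho<1$. This is (E4).

\subsubsection*{Step 6: Show sufficiency}

In (E1), reject for large $T$. In (E2) with $a>0$ and in (E3), reject if $L>0$ or $U>c$, where $P_0\{U>c\}=\alpha$. In (E2) with $a=0$, reject if $L>b^{-1}\log(1-\alpha)$. In (E4), reject if $L>0$ or $\Lambda$ is below its $\alpha$-quantile. Each test has size $\alpha$ and rejects where $p_0=0$. By the listed forward processes, each has the Neyman--Pearson form against every $h>0$. For $h<0$, the event $\{L>0\}$ is null, $T$, $L$ and $U$ are stochastically smaller than at $0$, and the law of $\Lambda$ is unchanged. So the rejection probability is at most $\alpha$. The matching sequence in the proof of Lemma \ref{l:tr} completes the proof.

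\subsection{Proof of Theorem \ref{thm:two}}

In (\ref{e:exp}), the test of \citet{SO} has size $\alpha$ and has the Neyman--Pearson form against every $h\ne0$. With Lemma \ref{l:tr}, this proves sufficiency.

Conversely, a two-sided UMP test is UMP on each side. So both $\cE$ and its mirror image belong to (E1)--(E4). In (E1) the most powerful tests on the two sides are unique and different. The mirror image of (E4) has forward process $e^{h\Lambda}\I\{L<-h\}$. It vanishes with positive probability and is nonconstant where positive, and no listed process has both properties.

In (E2) with $ab>0$ and in (E3), choose $c,c'>0$ with $P_0\{U>c\}=P_0\{L<-c'\}=\alpha$. Then $k(h)=0$ for $h>c$ and for $h<-c'$. By (\ref{e:np}), the test must reject on $\{U>c\}\cup\{L<-c'\}$. This event has probability $2\alpha-\alpha^2$ in (E2) and $2\alpha-\alpha^{2^\rho}$ in (E3), and both exceed $\alpha$. Only (E2) with $ab=0$ remains.

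\subsection{Proof of Theorem \ref{thm:gen}}

We again work in $\cE$. In Steps 1--6, suppose that a two-sided UMP test exists at level $\alpha$, and let $k$ be as in (\ref{e:np}).

\subsubsection*{Step 1: Split each likelihood into accepted and rejected points}

Equivalent dominated experiments have the same power functions. So for every $u$ there is a UMP test $\phi_u$ of $h=u$ against $h\ne u$. It has size $\alpha$ and satisfies the translate of (\ref{e:np}), with the same function $k$. For a sample point $\omega$, write $\ell(u)=p_u(\omega)$ and $S=\{u:\ell(u)>0\}$, and define
\begin{align*}
A&=\{u\in S:\ell(u+h)\le k(h)\ell(u)\text{ for almost every }h\},\\
R&=\{u\in S:\ell(u+h)\ge k(h)\ell(u)\text{ for almost every }h\}.
\end{align*}
These sets are jointly measurable in $(u,\omega)$. By (\ref{e:np}) and Fubini's theorem, $P_u$-almost surely,
\begin{equation}\label{e:ar}
\phi_u>0\ \Rightarrow\ u\in R,\qquad\phi_u<1\ \Rightarrow\ u\in A.
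\end{equation}
Integrating over $u$ shows that $|S\setminus(A\cup R)|=0$ for $\mu$-almost every $\omega$; we discard the other sample points. It also shows that each of the events $\{|A|>0\}$ and $\{|R|>0\}$ has positive $\mu$-measure. Applying the defining inequalities in both directions gives
\begin{equation}\label{e:pair}
k(v-u)k(u-v)\ \begin{cases}\ge1&\text{for almost every }(u,v)\in A\times A,\\ \le1&\text{for almost every }(u,v)\in R\times R.\end{cases}
\end{equation}

\subsubsection*{Step 2: Show that $k$ is exponential near the origin}

If $|C|>0$, then $|C\cap(C-h)\cap(C-h-h')|>0$ for all small $h,h'$, by continuity of translation in $L^1$ (the argument of Steinhaus). Apply this to $A$ at a sample point with $|A|>0$, and to $R$ at a sample point with $|R|>0$. Then (\ref{e:pair}) gives $k(h)k(-h)=1$ for almost every small $h$. Consequently, for almost all sufficiently close $u,v\in A$,
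\[
\ell(v)\le k(v-u)\ell(u)\le k(v-u)k(u-v)\ell(v)=\ell(v),
\]
so $\ell(v)=k(v-u)\ell(u)$. Using triples $u,\ u+h,\ u+h+h'$ in $A$, we obtain
\[
k(h+h')=k(h)k(h')\quad\text{for almost all small }(h,h').
\]
Near the origin $\alpha\le k\le1/\alpha$ almost everywhere. Take logarithms and integrate over $h'$ against a smooth density with small support. This shows that $\log k$ agrees almost everywhere near the origin with a smooth function. That function is locally additive, hence linear. So there are nonrandom $m\in\R^d$ and $\epsilon>0$ with
\begin{equation}\label{e:loc}
k(h)=e^{m'h}\quad\text{for almost every }|h|<\epsilon.
\end{equation}

\subsubsection*{Step 3: Derive three properties of the likelihood}

Put $G(u)=e^{-m'u}\ell(u)$. Fix a unit vector $e$ with $m'e\ge0$; if $d=1$ and $m=0$, use both $e=1$ and $e=-1$. Let $B_j$ be the unit ball centered at $je$. For almost every $\omega$:
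\begin{description}
\item[(P1)] $A$ is bounded up to a null set.
\item[(P2)] $G$ is almost everywhere constant on each connected open set $O$ with $|O\cap A|=0$.
\item[(P3)] There is no $j_0$ such that $G$ is almost everywhere a positive constant on $\bigcup_{j\ge j_0}B_j$.
\end{description}

For (P1), note that $\alpha\min\{k(h),1\}\le E_0\min\{Z(h),1\}=1-\|P_h-P_0\|$. By Assumption \ref{a:sep}, $k(h)\to0$ as $|h|\to\infty$. Now use (\ref{e:pair}).

For (P2), take a ball $D\subset O$ of diameter less than $\epsilon$. If $|D\cap S|=0$, then $G=0$ almost everywhere on $D$. Otherwise $D$ meets $R$. By (\ref{e:loc}), each $r\in D\cap R$ satisfies $G\ge G(r)>0$ almost everywhere on $D$. So almost every point of $D$ lies in $S$, hence in $R$, and there $G$ is at most its essential infimum over $D$. Thus $G$ is almost everywhere constant on $D$, and by connectedness on $O$.

For (P3), the definition of $\mu$ gives
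\[
\int\min\{p_h,1\}\,d\mu\le\sum_i\min\{2^{-i},\,1-\|P_h-P_{u_i}\|\}\to0\quad\text{as }|h|\to\infty.
\]
By Fatou's lemma, $\liminf_j\int_{B_j}\min\{\ell(u),1\}\,du=0$ almost surely. Since $e^{m'u}\ge e^{-|m|}$ on $B_j$, (P3) follows.

\subsubsection*{Step 4: Show that $d=1$ and that $|R|>0$ implies shape (a)}

Fix $\omega$ with $|R|>0$ and (P1)--(P3). If $|A|=0$, then (P2) with $O=\R^d$ contradicts (P3). So $|A|>0$. For all $a\in A$ and $r\in R$,
\begin{equation}\label{e:sand}
\frac{G(a+h)}{G(a)}\le k(h)e^{-m'h}\le\frac{G(r+h)}{G(r)}\quad\text{for almost every }h.
\end{equation}
In particular,
\begin{equation}\label{e:shift}
S+(r-a)\subset S\quad\text{up to a null set}.
\end{equation}
Choosing $r\ne a$ and iterating gives $|S|=\infty$.

If $d\ge2$, the exterior of a large ball is connected. By (P1) and (P2), $G$ is constant there, and the constant is positive because $|S|=\infty$. This contradicts (P3), so $d=1$.

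On the line, $G$ is constant on each of two tails, and at least one of the constants is positive. By (P3), $m\ne0$. Since $m$ is nonrandom, we may pass to the mirror image and assume $m>0$. Then (P3) shows that $G$ vanishes on the right tail. So $W=\operatorname{ess\,sup}S$ is finite, and $G$ is positive on the left tail.

By (\ref{e:shift}), $r\le a$ for all $r\in R$ and $a\in A$. Let $t=\inf A$, so that $-\infty<t<W$. By (P2), after rescaling $\ell$ we have $G=1$ almost everywhere on $(-\infty,t)$. Up to null sets, $R=(-\infty,t)$ and $A=S\cap(t,W)$.

The differences $r-a$ are dense in $(-\infty,0)$, and the set of shifts $x$ with $|(S+x)\setminus S|=0$ is closed. By (\ref{e:shift}) it contains every negative number. Hence $S=(-\infty,W)$ up to a null set.

Finally, fix $a\in A$ and take $r\in R$ with $G(r)=1$ and $r<t-|W-a|$. Then (\ref{e:sand}) gives $G\le G(a)$ almost everywhere on $(-\infty,W)$. So $G$ equals its essential supremum $J\in[1,\infty)$ almost everywhere on $A$. This is shape (a) with $c=W-t$.

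\subsubsection*{Step 5: Show that $c$ is nonrandom and that $|R|=0$ implies shape (b)}

Keep the same $\omega$. Apply (\ref{e:sand}) to a countable set of points $a\in A$ with $G(a)=J$, dense in $(t,W)$, and a countable set of points $r\in R$ with $G(r)=1$, dense in $(-\infty,t)$. For almost every $|h|<c$, the supremum of the left side and the infimum of the right side both equal one. For almost every $h>c$, the infimum of the right side is zero. Thus, almost everywhere,
\begin{equation}\label{e:k}
k(h)=e^{mh}\ \text{ on }(-c,c),\qquad k(h)=0\ \text{ on }(c,\infty).
\end{equation}
So $c$ is determined by $k$ and does not depend on $\omega$.

Now take a sample point with $|R|=0$, so that $S=A$ up to a null set. For almost all $u<v$ in $S$ we have $0<\ell(v)\le k(v-u)\ell(u)$ and $\ell(u)\le k(u-v)\ell(v)$. By (\ref{e:k}), $v-u\le c$ and $G(u)=G(v)$. This is shape (b).

\subsubsection*{Step 6: Compute the level}

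By Steps 4 and 5, for almost every $\omega$ and almost every $u\in S$, we have $u\in R\setminus A$ if $\omega\in F_u$, and $u\in A\setminus R$ otherwise. By (\ref{e:ar}), for almost every $u$, $\phi_u$ is $P_u$-almost surely the indicator of $F_u$, and so $P_u(F_u)=\alpha$. Let $u\downarrow0$ along such values. Since $F_u\uparrow F_0$ and $\|P_u-P_0\|\to0$, we obtain $P_0(F_0)=\alpha$.

\subsubsection*{Step 7: Show sufficiency}

Suppose that the stated conditions hold, and put $k_*(h)=e^{mh}\I\{h<c\}$. Inspection of the two shapes and Fubini's theorem show that, for almost every pair $(u,v)$, $\mu$-almost everywhere,
\[
p_v\ge k_*(v-u)p_u\ \text{ on }F_u,\qquad p_v\le k_*(v-u)p_u\ \text{ on }F_u^c\cap\{p_u>0\}.
\]
Given $h\ne0$, choose such pairs with $u_i\downarrow0$ and $v_i-u_i\downarrow h$. Along a subsequence, $p_{u_i}\to p_0$ and $p_{v_i}\to p_h$ almost everywhere. Since $k_*$ is right-continuous and $F_{u_i}\uparrow F_0$, both inequalities hold at $(u,v)=(0,h)$. The test that rejects on $F_0\cup\{p_0=0\}$ therefore has size $\alpha$ and the Neyman--Pearson form against every $h\ne0$. It is UMP.

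\subsection{Proof of Corollary \ref{cor}}

For (i), a two-sided AUMP test requires $d=1$. By (\ref{e:k}) it also requires $P_0\{Z(h)>0\}\le\alpha$ for some $h$. Contiguity would give $Z(h)>0$ almost surely, by Le Cam's first lemma \citep[Lemma 6.4]{vdV}.

For (ii), sufficiency was shown in the proof of Theorem \ref{thm:two}. Suppose that AUMP tests exist at every level. Shape (a) is the event $\{|S|=\infty\}$, which does not depend on the level. Its $P_0$-probability is at least $\alpha$ for every $\alpha$, hence one. On this event the likelihood determines the orientation, $m$ and $W$. Since $P_0\{W>c\}=\alpha$, different levels have different values of $c$. A jump with $J>1$ would determine $c$, so $J=1$ almost surely under $P_0$.

Thus, $P_0$-almost surely, $p_h=Ce^{mh}\I\{h<W\}$ for almost every $h$, with a random constant $C>0$. The left side is continuous in measure and the right side is right-continuous, so the identity holds almost surely for each $h$. Hence $Z(h)=e^{mh}\I\{W>h\}$ and $W>0$. It follows that $P_0\ll P_h$ for $h<0$, and by translation invariance $P_h\ll P_0$ for $h>0$. Therefore $1=E_0Z(h)=e^{mh}P_0\{W>h\}$ for $h>0$. This is the forward process of (\ref{e:exp}) with $\lambda=1/m$, and Lemma \ref{l:fw} completes the proof.

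\end{document}
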